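# Dimension-Free Particle Approximation for Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical Stein variational gradient descent represents a high-dimensional distribution by $n$ joint particles and aims for accuracy only on Markov blankets. We ask how many particles this accuracy takes. We show that for every distribution and every graph of maximum degree $\Delta$, some $n$ particles have maximum mean discrepancy $O(\sqrt{\Delta\log\Delta/n})$ on all blankets at once. The bound is independent of the dimension and assumes no independence, correlation decay or convexity. The particles can be computed from samples in polynomial time. We prove that the rate $n^{-1/2}$ is optimal already for degree five. If the local marginal densities are bounded below on a cube and the moments are bounded, a dimension-free number of particles matches all blanket moments of a given degree exactly.

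## 1. Introduction

Most queries to a graphical model are local: they concern one variable, or a variable and its neighbors. Particle methods answer all such queries from a single list of joint configurations. Graphical Stein variational gradient descent (SVGD), proposed by Wang et al. (2018) and independently by Zhuo et al. (2018), is designed for this use. It places a kernel on each Markov blanket and gives up the long-range structure of the target in order to work with fewer particles.

This design raises a question that comes before the analysis of any algorithm. With $d$ variables, the same particles must meet $d$ overlapping requirements. *Can a number of particles that does not grow with $d$ be accurate on every blanket?*

Monte Carlo achieves error $O(n^{-1/2})$ at an average node. For the worst node, the best general bound we know is $O(\sqrt{\log d/n})$. It comes from the approximate Carathéodory theorem, which goes back to Maurey (see also Althöfer, 1994; Lipton & Young, 1994), and its logarithm is necessary for unstructured test functions. The Lovász local lemma removes the logarithm when distant blankets are independent. In a strongly coupled model, however, a sample can be inaccurate on a large region. On an expander, that region need not break into small pieces that can be repaired separately.

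In this paper we answer the question positively for all distributions on all bounded-degree graphs. We prove that:

*i*) the worst blanket error can be made $O(n^{-1/2})$ uniformly in $d$, and so can the worst local Stein discrepancy under mild growth conditions;

*ii*) no faster uniform rate is possible;

*iii*) under local density and moment bounds, boundedly many particles match the blanket moments of any fixed degree exactly.

These results concern what particles can represent, and how to compress a given sample. We do not claim that the SVGD iteration finds such particles.

Our construction follows herding (Welling, 2009) and the mirror descent proof of the approximate Carathéodory theorem by Mirrokni et al. (2017). The new step is an inequality, valid for local test functions, that lets a sum of conditional entropies replace the usual entropy. Earlier dimension-free guarantees rely on weak dependence. They include the errors at individual sites of block particle filters (Rebeschini & van Handel, 2015) and marginal bounds between two densities (Cui et al., 2024). Liu & Wang (2018) obtain exact Gaussian moments from SVGD fixed points with at least $d+1$ particles.

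## 2. Background

Let $G$ be a graph on $[d]$ with degrees at most $\Delta$, where $\Delta\ge2$. Write $\mathcal C_i$ for node $i$ together with its neighbors, and $\hat q$ for the empirical distribution of particles $x^1,\dots,x^n$. Logarithms are natural.

**Local discrepancies.** Fix a bandwidth $h>0$. Let $k_i(x,x')=\exp(-\|x_{\mathcal C_i}-x'_{\mathcal C_i}\|^2/h)$, with reproducing kernel Hilbert space $\mathcal H_i$. The maximum mean discrepancy (MMD) on blanket $i$ is
$$
\mathrm{MMD}_i(q,p)=\big\|\mathbb E_q k_i(x,\cdot)-\mathbb E_p k_i(x,\cdot)\big\|_{\mathcal H_i}.
$$
If $p$ is a positive $C^1$ density that is Markov on $G$, its score $s_i=\partial_{x_i}\log p$ depends only on $x_{\mathcal C_i}$. Graphical SVGD moves coordinate $i$ with velocity
$$
\phi_i^*(\cdot)=\mathbb E_{x\sim q}\big[s_i(x)k_i(x,\cdot)+\partial_{x_i}k_i(x,\cdot)\big].
$$
Put $\mathbb S_i(q\,\|\,p)=\|\phi_i^*\|_{\mathcal H_i}$. The squared Stein discrepancy of Wang et al. (2018) is $\sum_i\mathbb S_i^2$.

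**Herding and mirror descent.** To match the means of $m$ test functions, herding adds one particle at a time, each minimizing a weighted sum of the functions. In the entropic version, the weights maximize $\langle\mu,W\rangle+\mathrm{Entropy}(\mu)$ over probability vectors $\mu$, where $W$ records the accumulated errors. The final error is $O(\sqrt{\log m/n})$ because the entropy has range $\log m$.

## 3. Particle Approximation for Graphical Models

We work in a setting that covers both discrepancies. Let $p$ be a probability measure on a product $\mathcal X=\prod_{j=1}^d\mathcal X_j$ of measurable spaces. For $a\in[m]$, let $F_a$ be a measurable map from $\mathcal X$ to a separable real Hilbert space. Assume that $F_a$ depends only on the coordinates in a nonempty *scope* $S_a$. Put $I_j=\{a:j\in S_a\}$, and ignore coordinates that lie in no scope. Define
$$
\bar F_a=F_a-\mathbb E_pF_a,\qquad
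\mathrm{err}(\hat q)=\max_a\|\mathbb E_{\hat q}\bar F_a\|,\qquad
L=1+\max_a\sum_{j\in S_a}\log|I_j|.
$$
For the scopes $\mathcal C_i$ we have $L\le1+(\Delta+1)\log(\Delta+1)$.

A fully factorized target shows what kind of method is needed. Draw $N$ independent samples from $\mathcal N(0,I_d)$. By a union bound, with probability at least $1-N^n\exp(-d2^{-n})$, every $n$ of them are simultaneously positive in some coordinate. The RKHS function $-xe^{-(x+1)^2/h}$ has positive Gaussian mean and is negative for $x>0$. So every probability measure on those $n$ points has MMD bounded away from zero in that coordinate.

Selecting and reweighting samples, as in kernel thinning (Dwivedi & Mackey, 2021), therefore requires $n=\Omega(\log d)$, even from a pool of size $e^{\sqrt d}$. For a product target the remedy is to choose each coordinate separately and assemble the results. For a dependent target, splicing samples together corrupts every blanket that crosses a seam. Our algorithm decides where the seams can be afforded.

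### 3.1 Graphical Herding

On the set $\mathcal K=\{\mu\in\mathbb R^m:\sum_a\mu_a=1,\ \mu_a\ge 1/(2m)\}$, define the *local entropy*
$$
H(\mu)=\sum_j\sum_{a\in I_j}\mu_a\log\frac{\mu(I_j)}{\mu_a},
\qquad \mu(I_j)=\sum_{a\in I_j}\mu_a.
$$
Its range does not depend on $m$:
$$
0\le H(\mu)\le\sum_j\mu(I_j)\log|I_j|=\sum_a\mu_a\sum_{j\in S_a}\log|I_j|\le L-1. \tag{1}
$$
Conditional entropies have served as regularizers in variational inference (Globerson & Jaakkola, 2007) and in control (Neu et al., 2017). Here they act on the weights of the test functions.

Say that $U\subseteq[d]$ *splits* a scope if it meets the scope without containing it. Given weights $\pi\in\mathcal K$, losses $\psi_a$ and seam costs $b_a$, put
$$
\Gamma(U)=\sum_{a:\,S_a\subseteq U}\pi_a\psi_a-\sum_{a:\,U\text{ splits }S_a}\pi_ab_a. \tag{2}
$$
In the algorithm, $\Gamma(U)$ is a lower bound on the expected gain from overwriting the coordinates in $U$ with a fresh sample. Such overwriting is a fusion move in the sense of Lempitsky et al. (2010).

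> **Algorithm 1: Graphical Herding**
>
> **Input:** $p$, the maps $F_a$, and $n$. Set $\eta=\sqrt{L/(10n)}$ and $Z_a=0$.
>
> **For** $\ell=1,\dots,n$:
>
> 1. Set $W_a=\sqrt{1+\eta^2\|Z_a\|^2}$ and $v_a=\eta Z_a/W_a$. Define $\psi_a(x)=\eta\langle v_a,\bar F_a(x)\rangle$ and $b_a=\eta$.
> 2. Find $\pi\in\mathcal K$ with $\langle W+\nabla H(\pi),\mu-\pi\rangle\le\eta^2/4$ for all $\mu\in\mathcal K$.
> 3. Start from any sample $x$. While some $U$ has $\Gamma(U)>\eta^2/(8m)$ at the current $x$, replace $x_U$ by $y_U$. Choose $y$ so that the resulting energy $\sum_a\pi_a\psi_a$ is at most its mean over $y\sim p$.
> 4. Set $x^\ell=x$ and $Z_a\leftarrow Z_a+\bar F_a(x)$.

### 3.2 Approximation with Local Kernels

**Theorem 1.** *Suppose $\|F_a(x)-F_a(x')\|\le1$ for all $a,x,x'$. For every $p$ and every $n\ge1$, there are $n$ particles with*
$$
\mathrm{err}(\hat q)\le13\sqrt{L/n}.
$$
*If $p$ is the empirical distribution of $N$ samples, Algorithm 1 finds them deterministically. It uses a number of real operations and inner products $\langle F_a(x),F_a(x')\rangle$ that is polynomial in $d,m,N,n$.*

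*In particular, every distribution on $\mathbb R^d$ admits $n$ particles with*
$$
\max_{i\in[d]}\mathrm{MMD}_i(\hat q,p)\le19\sqrt{\frac{1+(\Delta+1)\log(\Delta+1)}{n}}.
$$

The usual analysis uses only that a new particle has nonpositive energy, which is the case $U=[d]$ of (2). This controls weight vectors $\mu$ that are globally close to $\pi$. Having (2) small for every $U$ controls all $\mu$ whose ratio to $\pi$ varies slowly along the graph, even when $\mu$ and $\pi$ are nearly singular. The Bregman divergence of $H$ measures that variation.

The theorem does not require $p$ to be Markov. Given a sampler, $N=O(n\log d)$ independent draws have worst blanket MMD $O(n^{-1/2})$ with high probability, by bounded differences. Algorithm 1 then compresses them to $n$ particles.

For discrete variables, take $F_a$ to be the indicator vector of the state of a node or an edge. Every point of the pairwise marginal polytope then lies within $\varepsilon$, in every coordinate, of an average of $O(\varepsilon^{-2}\log\Delta)$ configurations. This holds for any graph size and any alphabet. The logarithm cannot be removed: on a clique of $\Delta+1$ independent fair bits, fewer than $\log_2(\Delta+1)$ configurations always make two bits identical.

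### 3.3 Stein Discrepancy with Unbounded Scores

Scores are usually unbounded, and a seam may create a large score that never occurs in the samples. The next result handles this through a coordinatewise envelope.

**Theorem 2.** *Suppose $|S_a|\le r$. Suppose also that there are measurable $g_j:\mathcal X_j\to[0,\infty)$ with $\mathbb E_pg_j(x_j)\le1$ and*
$$
\|F_a(x)\|^2\le\sum_{j\in S_a}g_j(x_j)\qquad\text{for all }a,x.
$$
*Then for every $n$ there are $n$ particles with $\mathrm{err}(\hat q)\le500\,r\sqrt{L/n}$.*

*In particular, let $p$ be a positive $C^1$ density, Markov on $G$, with $\mathbb E_px_j^2\le M$ and $s_i(x)^2\le A(1+\|x_{\mathcal C_i}\|^2)$ for all $i,j,x$. Then some $n$ particles satisfy*
$$
\max_i\big\{\mathbb S_i(\hat q\,\|\,p)+\mathrm{MMD}_i(\hat q,p)\big\}\le C(\Delta,A,M,h)\,n^{-1/2}.
$$

These particles are nearly stationary for graphical SVGD at every node, and accurate at every node.

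### 3.4 Optimality of the Rate

Locality might be expected to allow quasi-Monte Carlo rates as well. In general it does not.

**Theorem 3.** *There is $c_h>0$ with the following property. For every $n$ there are a graph of maximum degree at most five and a density $p\propto\exp(\text{quartic polynomial})$, Markov on that graph, such that*
$$
\max_i\mathrm{MMD}_i(q,p)\ge c_h\,n^{-1/2}
$$
*for every probability measure $q$ with at most $n$ atoms.*

For fixed $\Delta\ge5$ and $h$, the optimal error in the worst case over all dimensions and all graphical models is therefore $\Theta(n^{-1/2})$. Unequal weights do not improve it.

### 3.5 Exact Local Moments

The targets in Theorem 3 nearly obey hard constraints. Once these are excluded, the remaining error can be removed by small local displacements. Perturbing an approximate cubature rule into an exact one is a classical idea (Seymour & Zaslavsky, 1984). Theorem 2 makes it work uniformly in $d$, by controlling every row of the Jacobian at once.

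Let $\mathcal B_i$ be the set of nodes within distance two of $i$.

**Theorem 4.** *Fix an integer $t\ge1$. Suppose $\mathbb E_px_j^{2t}\le M$ for all $j$, and each $x_{\mathcal B_i}$ has a marginal density that is at least $\beta>0$ on $[0,1]^{\mathcal B_i}$. For every $n\ge n_0(\Delta,\beta,t,M)$ there are $n$ particles such that*
$$
\frac1n\sum_{\ell=1}^nf(x^\ell_{\mathcal C_i})=\mathbb E_pf(x_{\mathcal C_i})
$$
*for every node $i$ and every polynomial $f$ of degree at most $t$.*

*If $p$ is also supported on $[0,1]^d$, one can take $n_0\le Ct^C$. In that case, for every $n$, some $n$ particles satisfy*
$$
\max_i\mathrm{MMD}_i(\hat q,p)\le C\exp(-n^c),
$$
*where $C,c>0$ depend only on $\Delta,\beta,h$.*

## 4. Examples

### 4.1 Gaussian MRFs

Let $p$ be a Gaussian Markov random field on $G$ whose covariance satisfies $\Sigma\succeq\lambda I$ and $\Sigma_{jj}\le1$. After centering, Theorem 4 applies with $t=2$, $M=3$ and $\beta=\beta(\Delta,\lambda)$. Hence $n_0(\Delta,\lambda)$ particles reproduce every mean and every within-blanket covariance exactly. Reproducing all of $\Sigma$ would take $d+1$ particles. The largest eigenvalue of $\Sigma$ is allowed to be of order $d$.

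For the linear local kernels $1+x_{\mathcal C_i}^\top x'_{\mathcal C_i}$, the integrand defining $\phi_i^*$ is quadratic in $x_{\mathcal C_i}$ and has mean zero under $p$. These particles are therefore an exact fixed point of graphical SVGD, with zero Stein discrepancy.

### 4.2 Sensor Network Localization

Consider the localization posterior of Wang et al. (2018), with a uniform prior on a square, a fixed noise level and bounded measurements. Assume each sensor takes part in boundedly many measurements. Treat its two coordinates as nodes and rescale the square to $[0,1]^2$.

Only boundedly many bounded potentials involve $\mathcal B_i$. The conditional density of $x_{\mathcal B_i}$ given the other variables is thus bounded below, and so is its marginal. Theorem 4 gives worst blanket error $C\exp(-n^c)$, regardless of the number of sensors or of posterior modes.

### 4.3 Application to Fractional Coloring

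Let $p$ be a distribution on independent sets of $G$ that contains each vertex with probability at least $1/\chi_f$, where $\chi_f\le\Delta+1$ is the fractional chromatic number. Apply Theorem 1 on $\{0,1\}^d$ to $F_i(x)=x_i\prod_{j\sim i}(1-x_j)$.

Each set $\{i:F_i(x^\ell)=1\}$ is independent, and each vertex lies in at least a fraction $1/\chi_f-13\sqrt{L/n}$ of them. For $0<\varepsilon\le1$, this gives a fractional coloring of weight at most $(1+\varepsilon)\chi_f$ with $O(\varepsilon^{-2}\Delta^3\log\Delta)$ equally weighted colors. Bousquet et al. (2021) construct colorings of bounded size, by distributed algorithms, that approach particular bounds on $\chi_f$. Here the comparison is with the optimum of each graph.

## 5. Conclusion

On a bounded-degree graph, the number of particles needed for accuracy on all Markov blankets is independent of the dimension for every distribution. The optimal uniform rate is $n^{-1/2}$, and local nondegeneracy permits exact moment matching. We have not determined the best dependence on $\Delta$ for whole-blanket kernels, or the targets for which the SVGD dynamics attains these bounds.

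## A. Proof of Theorem 1

For $\mu,\pi\in\mathcal K$, put $u_j=\mu(I_j)/\pi(I_j)$, so that $0<u_j\le2m$. Let $\kappa(s,t)=s\log(s/t)-s+t\ge0$, and define
$$
D(\mu\,\|\,\pi)=\sum_a\sum_{j\in S_a}\kappa(\mu_a,\pi_au_j).
$$
We have $\partial_aH(\pi)=\sum_{j\in S_a}\log(\pi(I_j)/\pi_a)$, and hence $\langle\nabla H(\pi),\pi\rangle=H(\pi)$. The linear terms in $D$ cancel, because $\sum_{a\in I_j}(\pi_au_j-\mu_a)=0$. Therefore
$$
H(\mu)=H(\pi)+\langle\nabla H(\pi),\mu-\pi\rangle-D(\mu\,\|\,\pi). \tag{A.1}
$$

**Lemma A.1.** *Let $\pi\in\mathcal K$, and let the numbers $\psi_a,b_a$ satisfy $|\psi_a|\le b_a\le1/6$. If $\Gamma(U)\le\delta$ for all $U$, then every $\mu\in\mathcal K$ satisfies*
$$
\sum_a\mu_a(\psi_a-9b_a^2)\le D(\mu\,\|\,\pi)+2m\delta.
$$

*Proof.* Let $\underline u_a$ and $\overline u_a$ be the minimum and maximum of $u_j$ over $j\in S_a$. The level set $U_s=\{j:u_j>s\}$ contains $S_a$ exactly when $s<\underline u_a$. It splits $S_a$ exactly when $\underline u_a\le s<\overline u_a$. Integrating $\Gamma(U_s)\le\delta$ over $s\in[0,2m]$ gives
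$$
\sum_a\pi_a\underline u_a\psi_a\le\sum_a\pi_ab_a(\overline u_a-\underline u_a)+2m\delta.
$$
Put $\epsilon_a=\max_{j\in S_a}|\pi_au_j-\mu_a|$. Then $|\mu_a-\pi_a\underline u_a|\le\epsilon_a$ and $\pi_a(\overline u_a-\underline u_a)\le2\epsilon_a$, so
$$
\sum_a\mu_a\psi_a\le\sum_a3b_a\epsilon_a+2m\delta. \tag{A.2}
$$
For $s,t>0$ and $|\theta|\le1/2$, maximizing over $t$ shows that
$$
\theta(t-s)-\kappa(s,t)\le s\big(-\theta-\log(1-\theta)\big)\le s\theta^2.
$$
Apply this with $\theta=\pm3b_a$ at a coordinate attaining $\epsilon_a$. Since $\kappa\ge0$,
$$
3b_a\epsilon_a\le9b_a^2\mu_a+\sum_{j\in S_a}\kappa(\mu_a,\pi_au_j).
$$
Sum over $a$ and use (A.2). ∎

Define the potential $\Lambda(W)=\max_{\mu\in\mathcal K}\{\langle\mu,W\rangle+H(\mu)\}$. By (1), and by testing the average of a point mass and the uniform vector,
$$
\Lambda(\mathbf 1)\le L,\qquad \max_aW_a\le2\Lambda(W)\quad\text{for }W\ge0. \tag{A.3}
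$$
A maximizer in the definition of $\Lambda$ satisfies Step 2 of the algorithm, so that step is always possible.

**Lemma A.2.** *Suppose $\pi$ satisfies Step 2, and the hypotheses of Lemma A.1 hold with $\delta=\eta^2/(8m)$. If $W'_a\le W_a+\psi_a-9b_a^2+c$ for all $a$, then*
$$
\Lambda(W')\le\Lambda(W)+c+\eta^2/2.
$$

*Proof.* By (A.1) and Step 2, every $\mu\in\mathcal K$ satisfies
$$
\langle\mu,W\rangle+H(\mu)\le\Lambda(W)+\eta^2/4-D(\mu\,\|\,\pi).
$$
By Lemma A.1, $\langle\mu,W'-W\rangle\le D(\mu\,\|\,\pi)+\eta^2/4+c$. Add the two inequalities. ∎

**Termination of Step 3.** Since $\|v_a\|\le1$, each $\psi_a$ has mean zero and oscillation at most $\eta$. In particular $|\psi_a|\le\eta=b_a$. Replace $x_U$ by $y_U$ with $y\sim p$. There are three cases:

- If $S_a\subseteq U$, the new $\psi_a$ has expectation zero.
- If $U$ splits $S_a$, then $\psi_a$ increases by at most $b_a$.
- Otherwise $\psi_a$ is unchanged.

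The expected energy thus falls by at least $\Gamma(U)$, and some $y$ does at least as well. The energy lies in $[-\eta,\eta]$, so Step 3 stops after at most $16m/\eta$ replacements.

**The error bound.** If $\eta>1/6$, the claimed bound exceeds the trivial bound $1$. Assume $\eta\le1/6$. Let $W'$ be the value of $W$ after adding the particle $x$. Concavity of the square root and $W_a\ge1$ give
$$
W'_a\le W_a+\eta\langle v_a,\bar F_a(x)\rangle+\tfrac12\eta^2\|\bar F_a(x)\|^2. \tag{A.4}
$$
Lemma A.2 applies with $c=\frac{19}2\eta^2$, so each particle increases $\Lambda$ by at most $10\eta^2$. After $n$ particles, $\Lambda\le L+10n\eta^2=2L$. By (A.3), $\eta\|Z_a\|\le4L$ for every $a$, and hence
$$
\mathrm{err}(\hat q)\le\frac{4L}{\eta n}=4\sqrt{10L/n}\le13\sqrt{L/n}.
$$
For the MMD statement, take $F_i(x)=k_i(x,\cdot)/\sqrt2$.

**Running time.** The negative Hessian of the $j$-th term of $H$ is $\mathrm{diag}(1/\mu_a)-\mathbf 1\mathbf 1^\top/\mu(I_j)$ on $I_j$. Hence $0\preceq-\nabla^2H\preceq2md\,I$ on $\mathcal K$.

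For a convex objective with $B$-Lipschitz gradient on a compact convex set of diameter $R$, one of the first $T$ Frank–Wolfe iterates has linearization gap $O(BR^2/T)$ (Jaggi, 2013, Theorem 2). Step 2 therefore takes $O(md/\eta^2)$ iterations, each a linear optimization over a simplex.

For Step 3, write
$$
\Gamma(U)=\sum_a\pi_a(b_a+\psi_a)\mathbf 1\{S_a\subseteq U\}-\sum_a\pi_ab_a\mathbf 1\{S_a\cap U\ne\emptyset\}.
$$
Form a digraph with arcs $a^+\to j\to a^-$ for $j\in S_a$. Give these three kinds of node the weights $\pi_a(b_a+\psi_a)\ge0$, $0$ and $-\pi_ab_a$. Maximizing $\Gamma$ amounts to finding a set of maximum weight with no outgoing arc, which takes one minimum cut (Picard, 1976).

The point $y$ is found by trying all $N$ samples. All norms and losses expand into polynomially many inner products. Finally, $1/\eta\le\sqrt{10n}$. ∎

## B. Proof of Theorem 2

Put $Q_a(x)=\sum_{j\in S_a}g_j(x_j)$, and choose $o_j$ with $g_j(o_j)\le1$. If $n<L$, placing all particles at $o$ gives error at most $2\sqrt r$. So assume $\tau:=n/L\ge1$.

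**Truncation.** Replace $x_j$ by $o_j$ whenever $g_j(x_j)>\tau$. This does not increase any $g_j$. It changes $F_a$ by at most
$$
2\sqrt{Q_a}\,\mathbf 1\{Q_a>\tau\}\le2Q_a/\sqrt\tau,
$$
so it changes $\mathbb E_pF_a$ by at most $2r\sqrt{L/n}$. From now on, $p$ is the truncated law on the product space $\prod_j\{g_j\le\tau\}$.

With $R_a=r+Q_a$ we have
$$
r\le R_a\le2r\tau,\qquad\mathbb E_pR_a\le2r,\qquad\|\bar F_a\|^2\le2R_a.
$$

**A penalized loss.** Run Algorithm 1 with $\eta=1/(82\sqrt{2r\tau})$ and with
$$
\psi_a(x)=\eta\langle v_a,\bar F_a(x)\rangle+82\eta^2\big(R_a(x)-\mathbb E_pR_a\big),\qquad
b_a=3\eta\sqrt{R_a(x)}.
$$
The seam cost is now evaluated at the current $x$. Each $\psi_a$ still has mean zero. We have $82\eta\sqrt{R_a}\le1$ and $|R_a-\mathbb E_pR_a|\le R_a$, so
$$
|\psi_a|\le(\sqrt2+1)\eta\sqrt{R_a}\le b_a\le1/6.
$$
Let $z$ be obtained by replacing $x_U$ with $y_U$, where $y\sim p$. Then $\mathbb E_yQ_a(z)\le Q_a(x)+r=R_a(x)$, and therefore
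$$
\mathbb E_y\psi_a(z)-\psi_a(x)\le2\eta\sqrt{R_a(x)}+82\eta^2r\le b_a.
$$
The expected energy again falls by at least $\Gamma(U)$. It is bounded, so Step 3 terminates.

By (A.4),
$$
W'_a\le W_a+\psi_a-81\eta^2R_a+82\eta^2\mathbb E_pR_a\le W_a+\psi_a-9b_a^2+164r\eta^2.
$$
Lemma A.2 bounds the final potential by $L+165rn\eta^2\le2L$. By (A.3), the error for the truncated law is at most $4L/(\eta n)\le464\sqrt{rL/n}$. Adding the truncation error proves the first assertion.

**Stein discrepancy.** Take
$$
F_i(x)=\big(k_i(x,\cdot),\ s_i(x)k_i(x,\cdot)+\partial_{x_i}k_i(x,\cdot)\big)\in\mathcal H_i\oplus\mathcal H_i.
$$
Then $\|F_i(x)\|^2=1+s_i(x)^2+2/h$. After dividing $F_i$ by $\sqrt{(1+A+2/h)(1+M)}$, the envelope condition holds with $g_j=(1+x_j^2)/(1+M)$.

For $f\in\mathcal H_i$, both $f$ and $\partial_{x_i}f$ are bounded. Thus $pf$ and $\partial_{x_i}(pf)$ are integrable, and the latter integrates to zero. The second component of $F_i$ therefore has mean zero under $p$, and the first assertion bounds both discrepancies. ∎

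## C. Proof of Theorem 3

We use the linearity test of Blum et al. (1993), with its Fourier analysis by Bellare et al. (1996). Degrees are reduced by expanders, as in Papadimitriou & Yannakakis (1991).

There is $\gamma>0$ such that every even order of at least four admits a cubic graph with the following property: each set $U$ of at most half the vertices has at least $\gamma|U|$ boundary edges. Large orders are covered by Bollobás (1988), and any connected cubic graphs serve for the finitely many others.

**The graph.** For each pair $\xi,\zeta\in\{\pm1\}^{2n}$, create a triangle whose nodes carry the labels $\xi$, $\zeta$ and the coordinatewise product $\xi\zeta$. Each label occurs on $3\cdot2^{2n}$ nodes, which we call its *cloud*. Put a cubic graph as above on each cloud. All degrees are at most five. Write $\xi(v)$ for the label of node $v$.

Define $p^*$ on $\{\pm1\}^d$ by choosing $j\in[2n]$ uniformly and setting $x_v=\xi(v)_j$ for all $v$. Under $p^*$, the endpoints of each cloud edge agree, and each created triangle has product one. Also $\mathbb E x_v=\bar\xi(v)$, where $\bar\xi=\frac1{2n}\sum_j\xi_j$.

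**Step 1: discrete particles.** Let $q$ have at most $n$ atoms, all in $\{\pm1\}^d$. Suppose its marginals on all edges and created triangles are within total variation distance $\varepsilon$ of those of $p^*$. We show that $\varepsilon\ge c_1n^{-1/2}$ for an absolute constant $c_1\in(0,1)$.

For an atom $x$, let $\alpha_1(x)$ be the fraction of disagreeing cloud edges. Let $\alpha_2(x)$ be the fraction of created triangles with product $-1$. Both have $q$-mean at most $\varepsilon$.

Let $f(\xi)$ be a majority value of $x$ on the cloud of $\xi$. By expansion, the fraction $\rho$ of nodes that disagree with their majority is at most $3\alpha_1/(2\gamma)$. At most a fraction $3\rho$ of the triangles contain such a node.

Write $\chi_T(\xi)=\prod_{j\in T}\xi_j$ and $\hat f(T)=\mathbb E_\xi[f\chi_T]$, with $\xi$ uniform. Fourier expansion and Parseval's identity give
$$
1-2(\alpha_2+3\rho)\le\mathbb E_{\xi,\zeta}f(\xi)f(\zeta)f(\xi\zeta)=\sum_T\hat f(T)^3\le\max_T\hat f(T).
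$$
So there is a set $T(x)$ such that $x_v\ne\chi_{T(x)}(\xi(v))$ on at most a fraction $\alpha_2+4\rho$ of the nodes. Since $|\mathbb E_qx_v-\bar\xi(v)|\le2\varepsilon$ for each $v$, averaging over nodes gives
$$
\mathbb E_\xi\big|\bar\xi-\mathbb E_{x\sim q}\chi_{T(x)}(\xi)\big|\le(4+12/\gamma)\varepsilon. \tag{C.1}
$$

There are at most $n$ atoms. We can therefore choose $J\subseteq[2n]$ of size $n$ such that no $T(x)$ equals $\{j\}$ with $j\in J$. Put $\theta=1/(2\sqrt n)$ and
$$
\varphi(\xi)=\sin\Big(\theta\sum_{j\in J}\xi_j\Big)=\operatorname{Im}\prod_{j\in J}(\cos\theta+\mathrm i\,\xi_j\sin\theta).
$$
Its Fourier coefficients vanish unless $T\subseteq J$ and $|T|$ is odd. On singletons in $J$ they equal $\omega:=\sin\theta\cos^{n-1}\theta\ge0.4/\sqrt n$. All others have absolute value at most $\omega\tan^2\theta\le0.3\omega$. Therefore
$$
\mathbb E_\xi\Big[\varphi(\xi)\big(\bar\xi-\mathbb E_q\chi_{T(x)}(\xi)\big)\Big]\ge\frac\omega2-0.3\omega\ge\frac{0.08}{\sqrt n}.
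$$
As $|\varphi|\le1$, comparison with (C.1) proves the claim.

**Step 2: a Markov target.** Put $\varepsilon_0=c_1/(2\sqrt n)$. Let $p^\circ$ maximize entropy among the laws on $\{\pm1\}^d$ with the same edge and triangle marginals as $(1-\varepsilon_0)p^*+\varepsilon_0\,\mathrm{Unif}$.

A strictly positive feasible law exists, so $p^\circ$ is strictly positive. Lagrange multipliers give $p^\circ\propto e^{P}$, where $P$ is multilinear and each of its monomials is supported in an edge or a triangle.

Every edge and triangle lies in a blanket. By Step 1, every law on $\{\pm1\}^d$ with at most $n$ atoms is thus at total variation distance at least $\varepsilon_0$ from $p^\circ$ on some blanket.

**Step 3: real particles.** For $z\in\{\pm1\}^{\mathcal C_i}$, let
$$
f_z(x)=\big(1-\|x_{\mathcal C_i}-z\|^2\big)\prod_{j\in\mathcal C_i}\Big(1-\frac{(x_j-z_j)^2}4\Big)^2e^{-\|x_{\mathcal C_i}-z\|^2/h}.
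$$
This is a finite linear combination of derivatives of the Gaussian kernel at $z$. Since $|\mathcal C_i|\le6$, its norm in $\mathcal H_i$ is at most a constant $C_h$. Moreover, $f_z(x)\le\mathbf 1\{\operatorname{sign}(x_{\mathcal C_i})=z\}$, with equality on $\{\pm1\}^d$. Here $\operatorname{sign}(0)=1$.

Let $q$ have at most $n$ atoms in $\mathbb R^d$, and let $\tilde q$ be its image under the sign map. Then
$$
p^\circ(x_{\mathcal C_i}=z)-\tilde q(x_{\mathcal C_i}=z)\le\mathbb E_{p^\circ}f_z-\mathbb E_qf_z\le C_h\,\mathrm{MMD}_i(q,p^\circ).
$$
Sum the positive parts over the at most 64 values of $z$. Step 2 yields $\max_i\mathrm{MMD}_i(q,p^\circ)\ge\varepsilon_0/(64C_h)$.

**Step 4: a smooth target.** The densities
$$
p_\sigma(x)\propto\exp\Big(P(x)-\sigma\sum_v(x_v^2-1)^2\Big)
$$
are Markov on the graph. Since $P$ has degree at most three, Laplace's method shows that $p_\sigma\to p^\circ$ weakly as $\sigma\to\infty$. Hence $\max_i\mathrm{MMD}_i(p_\sigma,p^\circ)\le\varepsilon_0/(128C_h)$ for large $\sigma$. The triangle inequality completes the proof. ∎

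## D. Proof of Theorem 4

Let $\mathcal A$ be the set of nonzero multi-indices $\alpha$ with $|\alpha|\le t$ whose support lies in some $\mathcal C_i$. Let $e_\alpha$ be the corresponding products of orthonormal Legendre polynomials on $[0,1]$. It suffices to match their means.

Choose a coordinate $i(\alpha)$ in the support of each $\alpha$. If $i\in\operatorname{supp}\alpha$, then $\operatorname{supp}\alpha\subseteq\mathcal B_i$. Each coordinate therefore occurs in at most $(t+1)^{1+\Delta^2}$ indices. Below, $K\ge1$ denotes a constant depending only on $\Delta,\beta,t,M$, enlarged as needed.

**Local displacements.** For $i=i(\alpha)$, define
$$
w_\alpha(x)=-\frac1{p(x_{\mathcal B_i})}\int_0^{x_i}e_\alpha(u,x_{\neg i})\,du
\qquad\text{if }x_{\mathcal B_i}\in[0,1]^{\mathcal B_i},
$$
and $w_\alpha(x)=0$ otherwise. Then $|w_\alpha|\le K$. The integral vanishes at $x_i=0$ and at $x_i=1$, because $\alpha_i\ge1$. Integration by parts and orthonormality give
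$$
\mathbb E_p\big[w_\alpha\,\partial_{i(\alpha)}e_{\alpha'}\big]=\mathbf 1\{\alpha=\alpha'\},\qquad\alpha,\alpha'\in\mathcal A. \tag{D.1}
$$
If $i(\alpha)\notin\operatorname{supp}\alpha'$, the integrand is identically zero.

**Initial particles.** Let $F_i$ list all $e_\alpha$ with $i(\alpha)=i$, and all $w_\alpha\partial_ie_{\alpha'}$ with $i(\alpha)=i\in\operatorname{supp}\alpha'$. Its scope is $\mathcal B_i$, and
$$
\|F_i(x)\|^2\le K\sum_{j\in\mathcal B_i}\frac{1+x_j^{2t}}{1+M}.
$$
Both the scope sizes and the numbers $|I_j|$ are at most $1+\Delta^2$. Theorem 2 gives particles $x^1,\dots,x^n$ that approximate the mean of every listed function within $Kn^{-1/2}$.

**Correction.** For $c\in\mathbb R^{\mathcal A}$, set
$$
x_i^\ell(c)=x_i^\ell+\sum_{\alpha:\,i(\alpha)=i}c_\alpha w_\alpha(x^\ell),\qquad
\Phi_{\alpha'}(c)=\frac1n\sum_\ell e_{\alpha'}(x^\ell(c))-\mathbb E_pe_{\alpha'}.
$$
The map $\Phi$ is polynomial, with
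$$
\frac{\partial\Phi_{\alpha'}}{\partial c_\alpha}=\frac1n\sum_\ell w_\alpha(x^\ell)\,\partial_{i(\alpha)}e_{\alpha'}(x^\ell(c)).
$$
Each row has at most $K$ entries that are not identically zero. In any nonzero summand, the coordinates of $x^\ell$ in $\operatorname{supp}\alpha'$ lie in $[0,1]$.

For $K$ large enough and $\|c\|_\infty\le1/K$, every coordinate moves by at most $t^{-2}$. The second derivatives of $e_{\alpha'}$ are bounded on $[-t^{-2},1+t^{-2}]^d$. Together with (D.1), this gives, for one final constant $K$,
$$
\|\Phi(0)\|_\infty\le\frac K{\sqrt n},\qquad
\|\nabla\Phi(c)-I\|_{\infty\to\infty}\le K\Big(\frac1{\sqrt n}+\|c\|_\infty\Big)
\quad\text{for }\|c\|_\infty\le\frac1K.
$$
If $n\ge36K^4$, the map $c\mapsto c-\Phi(c)$ sends the ball $\|c\|_\infty\le2K/\sqrt n$ into itself and is $\frac12$-Lipschitz there. Its fixed point satisfies $\Phi(c)=0$. This proves the first assertion.

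**Targets on the cube.** Now take $\mathcal X=[0,1]^d$. The $F_i$ are bounded, so Theorem 1 can replace Theorem 2.

A normalized Legendre polynomial of degree at most $t$ is bounded by $\sqrt{2t+1}$ on $[0,1]$. Markov's inequality states that $\|f'\|_\infty\le2t^2\|f\|_\infty$ on this interval whenever $\deg f\le t$. By Taylor expansion, enlarging the interval by $t^{-2}$ at each end multiplies the supremum of such an $f$ by at most $e^2$.

Each $e_\alpha$ has at most $\Delta+1$ nonconstant factors, so every bound above is polynomial in $t$. Thus $n_0\le Ct^C$, and the corrected particles lie in $[-1,2]^d$.

Take $t=2s$. On $[-1,2]^d$ we have $k_i=e^{-u}$, where $u=\|x_{\mathcal C_i}-x'_{\mathcal C_i}\|^2/h$ is at most $u_0:=9(\Delta+1)/h$. The Taylor polynomial of order $s$ in $u$ has degree at most $t$ in $x_{\mathcal C_i}$. It therefore integrates to zero against $\hat q-p$, and
$$
\mathrm{MMD}_i(\hat q,p)^2=\iint k_i\,d(\hat q-p)\,d(\hat q-p)\le\frac{4u_0^{s+1}}{(s+1)!}.
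$$
For large $n$, choose $s$ of order $n^{1/C}$. For the remaining $n$, enlarge the constant in the claimed bound. ∎
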